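# Regret Analysis for the Joint Mode in Multi-Label Classification: The Case of Bit-Flip Features and Vanishing Bayes Hamming Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-label classification (MLC), the joint mode minimizes the subset 0/1 loss, but it can get almost all of the $m$ labels wrong even when the Bayes Hamming risk is about $2/m$. We ask how far this worst case improves when the features are copies of the labels, flipped independently with a fixed probability $p<1/2$. For equiprobable label vectors, this is the comparison between maximum-likelihood and bitwise decoding on the binary symmetric channel. We let $m\to\infty$ and assume that the Bayes Hamming risk tends to zero. The worst limiting Hamming risk of the joint mode is then exactly $2p(1-p)$, which exceeds the error rate of the raw features, and it is attained by linear codes. We also find where this failure begins. Put $b_m^*=2\ln\frac{1-p}{p}\sqrt{p(1-p)/(m\ln m)}$. A Bayes Hamming risk of $o(b_m^*)$ forces the risk of the mode to vanish, and no larger order does. The value $2p(1-p)$ is attainable with Bayes risk $(1+o(1))b_m^*$, but not with any smaller leading constant. For linear codes, the critical order is instead $\sqrt{\ln m/m}$.

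## 1 Introduction

The Hamming loss and the subset 0/1 loss call for different multi-label classifiers. The former is minimized by the vector of marginal modes, the latter by the mode of the joint conditional distribution. Dembczyński, Waegeman, Cheng and Hüllermeier [1] quantified this conflict. Their mutual bounds imply that the Hamming risk of the joint mode is at most $m$ times the Bayes Hamming risk, where $m$ is the number of labels. Their extremal example has Bayes Hamming risk close to $2/(m+2)$, while the joint mode has risk close to $m/(m+2)$.

That example is built by choosing the conditional distribution freely. It is natural to ask what remains of it when each label leaves its own noisy trace in the features. The authors of [1] point to the basic model of this kind when they remark that their two risk minimizers correspond to bitwise and codeword decoding. In this model the labels may depend on each other arbitrarily, and the instance is a copy of the label vector in which each bit is flipped independently with probability $p$.

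In this paper, we carry out the regret analysis for this model, for fixed $p\in(0,1/2)$ and a Bayes Hamming risk $\beta$ that tends to zero as $m\to\infty$. Let $\gamma$ be the Hamming risk of the joint mode, and put

$$q=1-p,\qquad \kappa=\ln\frac qp,\qquad b_m^*=2\kappa\sqrt{\frac{pq}{m\ln m}} .$$

We prove the following.

- For every sequence of label distributions with $\beta\to0$, we have $\limsup\gamma\le 2pq$.
- There are equiprobable codes with $\beta\le(1+o(1))b_m^*$ and $\gamma\to2pq$. If $\beta\le(c+o(1))b_m^*$ with $c<1$, then $\limsup\gamma<2pq$ for every sequence of label distributions, and $\gamma\to0$ when $c=0$.
- There are linear codes with $\beta=O(\sqrt{\ln m/m})$ and $\gamma\to2pq$. For linear codes, $\beta=o(\sqrt{\ln m/m})$ forces $\gamma\to0$.

Since $2pq>p$, there are linear codes on which bitwise decoding removes almost all errors, while maximum-likelihood decoding returns more errors than it received.

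The closest earlier work is in coding theory. For a linear code with minimum distance $d_{\min}$, MacKay [2, Ch. 13] bounds the block error probability of maximum-likelihood decoding, and hence $\gamma$, by $2m\beta/d_{\min}$. Kudekar et al. [3] improve this comparison for Reed–Muller codes by using their weight distribution. Both arguments pass through a random draw from the posterior, whose Hamming risk is at most $2\beta$. Our examples show that the mode has no comparable property. The bounds known to us that hold for all codes are $\gamma\le m\beta$ and $\gamma\le2p$, the latter by the triangle inequality. We replace the resulting sufficient condition $\beta=o(1/m)$, and the ceiling $2p$ for vanishing $\beta$, by optimal ones.

The difference between the two decoders has also been studied in statistical physics [4] and for hidden Markov models [5]. Within MLC, later work has considered generalization bounds for the two losses [6] and worst-case regrets for further losses [7]. Like [1], we assume an unconstrained hypothesis space. We credit the sources of individual proof ideas where they are used.

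Section 2 defines the model. Section 3 proves the upper bounds. Section 4 constructs the matching examples and collects the results in one theorem. Section 5 lists the remaining questions.

## 2 Multi-Label Classification with Bit-Flip Features

This section fixes the model, the classes of label distributions and the quantities to be compared.

### 2.1 Problem Statement

The label vector $\mathbf Y\in\{0,1\}^m$ has an arbitrary distribution $\pi$. At *noise level* $t\in(0,1/2)$, the instance is

$$\mathbf X=\mathbf Y\oplus\mathbf Z,$$

where the bits of $\mathbf Z$ are independent of each other and of $\mathbf Y$, and each equals 1 with probability $t$. We write $|\mathbf z|$ for the Hamming weight and $d$ for the Hamming distance. The conditional distribution of the labels is

$$P_t(\mathbf y\mid\mathbf x)\ \propto\ \pi(\mathbf y)\,e^{-\kappa_t d(\mathbf x,\mathbf y)},\qquad \kappa_t=\ln\frac{1-t}{t}.\tag{1}$$

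Asymptotic statements refer to a sequence of label distributions with $m\to\infty$. The level $p$ is fixed, $\kappa=\kappa_p$, and implied constants may depend on $p$.

### 2.2 Label Dependence

We call $\pi$ a *code* if it is uniform on a subset of $\{0,1\}^m$, and a *linear code* if this subset is a subspace over $\mathbb F_2$. For a code, the modes of (1) are the codewords nearest to $\mathbf x$.

Entropies $H$ are measured in nats, and the standard information inequalities that we use can be found in [8]. Let $\phi(t)=-t\ln t-(1-t)\ln(1-t)$, so that $\phi'(t)=\kappa_t$. Let $D(a\|b)$ be the binary Kullback–Leibler divergence. Flipping bits at rate $a$ and then at rate $\varepsilon$ amounts to flipping them at rate

$$a*\varepsilon=a+\varepsilon(1-2a).$$

### 2.3 Loss Functions

The Hamming loss is $L_H(\mathbf y,\hat{\mathbf y})=d(\mathbf y,\hat{\mathbf y})/m$. It is minimized by the vector $\mathbf h_H^*(\mathbf x)$ of marginal modes of (1). The subset 0/1 loss is minimized by a joint mode $\mathbf h_s^*(\mathbf x)$. At noise level $t$, put

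$$\beta(t)=\mathbb E\,L_H(\mathbf Y,\mathbf h_H^*(\mathbf X)),\qquad \gamma(t)=\mathbb E\,L_H(\mathbf Y,\mathbf h_s^*(\mathbf X)),\qquad U(t)=\frac{H(\mathbf Y\mid\mathbf X)}m .$$

The Hamming regret of the joint mode is $\gamma-\beta$, so it has the same limits as $\gamma$ when $\beta\to0$. The quantity $U$ is the *equivocation* per label.

All results hold for every rule of breaking ties between joint modes. A randomized rule is a mixture of deterministic ones, so we take $\mathbf h_s^*$ to be deterministic.

## 3 Analysis of the Joint Mode

We study how the equivocation reacts to additional noise. First, we bound its growth from above in terms of $\beta$. Then we show that a mode far from the true labels makes it grow quickly. Comparing the two estimates gives the upper bounds.

### 3.1 Risk and Equivocation

The last bound in the following proposition is a finite-difference version of estimates familiar from area theorems [9].

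**Proposition 1.** *Let $0<t,\varepsilon<1/2$ and $s=t*\varepsilon$. Then $\beta(t)\le\beta(s)$, $U(t)\le\phi(\beta(t))$, and*

$$0\le U(s)-U(t)\le\min\Big\{\kappa_t(s-t),\ \frac{\varepsilon\,\beta(s)}{t^4}\Big\}.$$

*Proof.* Let $\mathbf X$ be the instance at level $t$. Let $\mathbf X'=\mathbf X\oplus\mathbf N$, where $\mathbf N$ is independent noise of rate $\varepsilon$. Then $\mathbf X'$ is an instance at level $s$, which gives the monotonicity of $\beta$ and $U$. Fano's inequality for each label and the concavity of $\phi$ give $U(t)\le\phi(\beta(t))$.

We have $mU(t)=H(\mathbf Y)+m\phi(t)-H(\mathbf X)$ and $H(\mathbf X')\ge H(\mathbf X)$. Hence $U(s)-U(t)\le\phi(s)-\phi(t)\le\kappa_t(s-t)$.

For the last bound, note that $m(U(s)-U(t))=I(\mathbf Y;\mathbf N\mid\mathbf X')$. Given $(\mathbf Y,\mathbf X')$, the bits $N_i$ are independent. The bit $N_i$ equals 1 with probability

$$a_0=\frac{\varepsilon t}{1-s}\ \text{ if }X_i'=Y_i,\qquad a_1=\frac{\varepsilon(1-t)}s\ \text{ if }X_i'\ne Y_i .$$

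Therefore $I(\mathbf Y;\mathbf N\mid\mathbf X')\le\sum_iI(Y_i;N_i\mid\mathbf X')$. Moreover, $\varepsilon t\le a_0\le a_1\le\varepsilon/t$ and $1-a_1=t(1-\varepsilon)/s\ge t$.

Let $u_i=\Pr(Y_i=1\mid\mathbf X')$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, we obtain

$$I(Y_i;N_i\mid\mathbf X')\le\mathbb E\,\frac{u_i(1-u_i)(a_1-a_0)^2}{a_0(1-a_1)}\le\frac{\varepsilon}{t^4}\,\mathbb E\min\{u_i,1-u_i\}.$$

The expectations on the right sum to $m\beta(s)$. □

For small $\beta$, the bound $U\le\phi(\beta)$ contains a factor $\ln(1/\beta)$. This factor disappears for linear codes. The comparison with the erasure channel in the next proof, including inequality (3), comes from Samorodnitsky [10] and Hązła, Samorodnitsky and Sberlo [11]. We include a direct argument.

**Proposition 2.** *There is a constant $C_p$ such that $U(p)\le C_p\,\beta(p)$ for every linear code.*

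*Proof.* Let $C$ be the code and put $B=4^p-1$. Since $0<B<2p<2\sqrt{pq}$, there is a level $t\in(0,p)$ with $2\sqrt{t(1-t)}=B$.

At level $t$, let $\Lambda_{\mathbf c}=P_t(\mathbf Y\oplus\mathbf c\mid\mathbf X)/P_t(\mathbf Y\mid\mathbf X)$ for $\mathbf c\in C$. Then $\mathbb E\sqrt{\Lambda_{\mathbf c}}=B^{|\mathbf c|}$, and Jensen's inequality gives

$$mU(t)=\mathbb E\ln\sum_{\mathbf c\in C}\Lambda_{\mathbf c}\le2\,\mathbb E\ln\sum_{\mathbf c\in C}\sqrt{\Lambda_{\mathbf c}}\le2\ln\sum_{\mathbf c\in C}B^{|\mathbf c|}.\tag{2}$$

For $S\subseteq\{1,\dots,m\}$, let $f(S)$ be the dimension of the subcode $C_S$ of words supported in $S$. Write $\mathbb E_\lambda$ for the expectation when each index belongs to $S$ independently with probability $\lambda$. We claim that

$$\sum_{\mathbf c\in C}B^{|\mathbf c|}=\mathbb E_B\,2^{f(S)}\le2^{\mathbb E_{2p}f(S)} .\tag{3}$$

The equality follows by counting. The inequality holds for every set function whose increments under adding one index lie in $[0,1]$. To see this, use induction on $m$, conditioning on whether $m\in S$. The induction step requires

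$$1-B+B\,2^\delta\le(1+B)^\delta=2^{2p\delta}\qquad(0\le\delta\le1).$$

This is true because the logarithm of the left side is convex in $\delta$, and equality holds at both endpoints.

Now suppose that we observe $\mathbf Y$ outside a random set $S$ of density $2p$. The labels in the support of $C_S$ are then fair coins, and all other labels are determined. This support has at least $f(S)$ elements, so the Bayes Hamming risk for this observation is at least $\mathbb E_{2p}f(S)/(2m)$. Filling the positions in $S$ with fair coins produces an instance at level $p$. Hence $\mathbb E_{2p}f(S)\le2m\beta(p)$.

By (2) and (3), $U(t)\le4\ln2\cdot\beta(p)$. Proposition 1 gives $U(p)\le U(t)+\beta(p)/t^4$, which completes the proof. □

### 3.2 Bound Analysis

The next proposition is the main step. Its idea is that extra noise makes the old mode hard to identify, even for someone who knows the true labels. On average, the old mode nevertheless remains about as probable as the true label vector. The new posterior must therefore be spread over many label vectors. The entropy estimate (6) is in the spirit of Mrs. Gerber's lemma [12].

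**Proposition 3.** *At level $p$, let $\hat{\mathbf Y}=\mathbf h_s^*(\mathbf X)$, $\gamma=\gamma(p)$ and $\ell=\mathbb E\,d(\mathbf X,\hat{\mathbf Y})/m$. Then*

$$2(\ell-p)^2\le U(p).\tag{4}$$

*If $\gamma<1$, put $\rho=\frac{p+\ell-\gamma}{2(1-\gamma)}$. For $0<\varepsilon<1/2$ and $s=p*\varepsilon$,*

$$U(s)\ \ge\ (1-\gamma)\big[\phi(\rho*\varepsilon)-\phi(\rho)\big]-\big[\phi(s)-\phi(p)\big]-\big[\kappa-(1-2\varepsilon)\kappa_s\big]\,|\ell-p| .\tag{5}$$

*Proof.* Put $A=\mathbb E\ln\big(\pi(\hat{\mathbf Y})/\pi(\mathbf Y)\big)$. Since $\hat{\mathbf Y}$ is a mode of (1),

$$A+m\kappa(p-\ell)\ge0 .\tag{$*$}$$

Apply Gibbs' inequality to the pair $(\hat{\mathbf Y},\mathbf X)$. As the reference distribution, draw a vector from $\pi$ and flip its bits at rate $\ell$. This gives

$$H(\mathbf X)=H(\hat{\mathbf Y},\mathbf X)\le H(\mathbf Y)-A+m\phi(\ell).$$

We also have $H(\mathbf X)=H(\mathbf Y)+m\phi(p)-mU(p)$. Together with $(*)$, this yields

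$$U(p)\ge\phi(p)+\kappa(\ell-p)-\phi(\ell)=D(\ell\|p).$$

Pinsker's inequality proves (4).

For (5), let $\mathbf X'=\mathbf X\oplus\mathbf N$ with independent noise of rate $\varepsilon$, and keep $\hat{\mathbf Y}=\mathbf h_s^*(\mathbf X)$. We decompose

$$mU(s)=\mathbb E\ln\frac{P_s(\hat{\mathbf Y}\mid\mathbf X')}{P_s(\mathbf Y\mid\mathbf X')}-\mathbb E\ln P_s(\hat{\mathbf Y}\mid\mathbf X').$$

The first term equals $A+m\kappa_s(1-2\varepsilon)(p-\ell)$. By $(*)$, it is at least $-m[\kappa-(1-2\varepsilon)\kappa_s]\,|\ell-p|$.

By Gibbs' inequality, the second term satisfies

$$-\mathbb E\ln P_s(\hat{\mathbf Y}\mid\mathbf X')\ge H(\hat{\mathbf Y}\mid\mathbf X')\ge H(\hat{\mathbf Y}\mid\mathbf X',\mathbf Y).$$

The chain rule gives

$$\begin{aligned}H(\hat{\mathbf Y}\mid\mathbf X',\mathbf Y)&=H(\hat{\mathbf Y}\mid\mathbf Y)+H(\mathbf X'\mid\mathbf Y,\hat{\mathbf Y})-m\phi(s),\\ 0=H(\hat{\mathbf Y}\mid\mathbf X,\mathbf Y)&=H(\hat{\mathbf Y}\mid\mathbf Y)+H(\mathbf X\mid\mathbf Y,\hat{\mathbf Y})-m\phi(p).\end{aligned}$$

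Subtracting, we see that it remains to prove

$$H(\mathbf X'\mid\mathbf Y,\hat{\mathbf Y})-H(\mathbf X\mid\mathbf Y,\hat{\mathbf Y})\ge m(1-\gamma)F(\rho),\qquad F(a)=\phi(a*\varepsilon)-\phi(a).\tag{6}$$

Condition on $(\mathbf Y,\hat{\mathbf Y})$, and let $\rho_i$ be the conditional probability of $Z_i=1$. The divergence between the conditional law of $\mathbf Z$ and the product of its marginals cannot increase when $\mathbf N$ is added. This divergence is the sum of the marginal entropies minus the joint entropy. Hence the left side of (6) is at least $\mathbb E\sum_iF(\rho_i)$.

Put $a'=a*\varepsilon$. Since $a'$ is at least as close to $1/2$ as $a$, the function $F$ is nonnegative. It is also convex, because

$$F''(a)=\frac1{a(1-a)}-\frac{(1-2\varepsilon)^2}{a'(1-a')}\ge0 .$$

Discard the indices with $Y_i\ne\hat Y_i$. The expected number of remaining indices is $m(1-\gamma)$. The number of remaining indices with $Z_i=1$ is

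$$\tfrac12\big[d(\mathbf X,\mathbf Y)+d(\mathbf X,\hat{\mathbf Y})-d(\mathbf Y,\hat{\mathbf Y})\big],$$

whose expectation is $m(1-\gamma)\rho$. Jensen's inequality now gives (6). □

To state the asymptotic form of this bound, define for $c\ge0$

$$g(c)=2pq\,\frac{e^{c\kappa}-1}{qe^{c\kappa}-p}.$$

The function $g$ is continuous and strictly increasing, with $g(0)=0$ and $g(1)=2pq$.

**Proposition 4.** *Suppose that $U(p)\to0$, and that there are levels $s_m>p$ with $s_m\to p$ and*

$$\limsup\frac{U(s_m)}{s_m-p}\le c\kappa .$$

*Then $\limsup\gamma(p)\le g(c)$.*

*Proof.* Pass to a subsequence on which $\gamma\to\gamma_0$. By (4), $\ell\to p$. The triangle inequality gives $\gamma\le p+\ell$, so $\gamma_0\le2p<1$. Consequently

$$\rho\to\rho_0=\frac{p-\gamma_0/2}{1-\gamma_0}\in[0,p].$$

Write $s_m=p*\varepsilon$, so that $s_m-p=\varepsilon(1-2p)$. By concavity,

$$\phi(\rho*\varepsilon)-\phi(\rho)\ge\varepsilon(1-2\rho)\,\phi'(\rho*\varepsilon),\qquad\phi(s_m)-\phi(p)\le\kappa(s_m-p).$$

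Furthermore, $(1-\gamma)(1-2\rho)=1-p-\ell$ and $\kappa-(1-2\varepsilon)\kappa_{s_m}=O(\varepsilon)$. Dividing (5) by $s_m-p$ gives

$$\frac{U(s_m)}{s_m-p}\ge\frac{1-p-\ell}{1-2p}\,\phi'(\rho*\varepsilon)-\kappa-o(1).$$

It follows that $\rho_0>0$ and

$$\phi'(\rho_0)=\ln\frac{q-\gamma_0/2}{p-\gamma_0/2}\le(1+c)\kappa .$$

Solving for $\gamma_0$ yields $\gamma_0\le g(c)$. □

### 3.3 Regret Analysis

The first consequence is a ceiling that requires no assumption on the rate at which $\beta$ vanishes.

**Proposition 5.** *For arbitrary label distributions, $\beta(p)\to0$ implies $\limsup\gamma(p)\le2pq$.*

*Proof.* By Proposition 1, $U(p)\to0$. Put $s_m=p+\sqrt{U(p)}+1/m$. The same proposition gives

$$U(s_m)\le U(p)+\kappa(s_m-p)=(\kappa+o(1))(s_m-p).$$

Apply Proposition 4 with $c=1$. □

**Corollary 1.** *If $\beta(p)\to0$, then $\gamma(t)\to0$ at every fixed level $0<t<p$.*

*Proof.* Put $s_m=t+\sqrt{U(p)}+1/m$. For large $m$ we have $U(t)\le U(s_m)\le U(p)=o(s_m-t)$. Apply Proposition 4 at level $t$, with $c=0$. □

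If $\beta(p)$ is polynomially small, it remains small at slightly higher noise levels. The equivocation then stays almost constant over a longer range, which improves the bound.

**Proposition 6.**

1. *For arbitrary label distributions and $c\ge0$, if $\beta(p)\le(c+o(1))b_m^*$, then $\limsup\gamma(p)\le g(c)$.*
2. *For linear codes, if $\beta(p)=o(\sqrt{\ln m/m})$, then $\gamma(p)\to0$.*

*Proof.* Put $\sigma_m=\sqrt{pq\ln m/m}$. In both cases,

$$\beta(p)\le m^{-1/2+o(1)}\qquad\text{and}\qquad U(p)\le(c+o(1))\,\kappa\sigma_m .\tag{7}$$

In case 1, this follows from $U\le\phi(\beta)$, since $\ln(1/b_m^*)\sim\frac12\ln m$ and $\frac12b_m^*\ln m=\kappa\sigma_m$. In case 2, it holds with $c=0$ by Proposition 2.

Fix $0<\eta<1$ and put $s=p+\eta\sigma_m$. We first show that $\beta(s)\to0$. The logarithm of the ratio between the probabilities of a noise vector $\mathbf z$ at levels $s$ and $p$ is

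$$mD(s\|p)+(|\mathbf z|-sm)(\kappa-\kappa_s).$$

Here $mD(s\|p)=(\eta^2/2+o(1))\ln m$ and $0<\kappa-\kappa_s=O(\sigma_m)$. Hence the ratio is at most $m^{\eta^2/2+o(1)}$ whenever $|\mathbf z|\le sm+\sqrt m(\ln m)^{1/4}$.

By Chebyshev's inequality, this condition fails at level $s$ with probability $o(1)$. Using at level $s$ the classifier that is optimal at level $p$, we obtain

$$\beta(s)\le o(1)+m^{\eta^2/2+o(1)}\beta(p)\to0 .$$

The last bound of Proposition 1 now gives $U(s)\le U(p)+o(s-p)$. By (7),

$$\limsup\frac{U(s)}{s-p}\le\frac{c\kappa}\eta .$$

Proposition 4 yields $\limsup\gamma(p)\le g(c/\eta)$. Let $\eta\to1$. □

## 4 Extremal Examples

We now construct codes that attain the ceiling $2pq$ at the critical rates. In both constructions, most of the posterior mass lies on a small neighborhood of the true label vector, but the single most probable vector is far away. The same distinction between the most probable class of errors and the most probable individual error appears in the decoding of degenerate quantum codes [13].

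### 4.1 Random Parity Checks

Let $A$ be a uniformly random binary $k\times n$ matrix, and let $\mathbf W\in\{0,1\}^n$ be a random vector independent of $A$. For a fixed $\mathbf w$ and distinct vectors $\mathbf l\ne\mathbf w$, the events $\{A\mathbf l=A\mathbf w\}$ have probability $2^{-k}$ and are pairwise independent.

In particular, fix $T\subseteq\{0,1\}^n$ and estimate $\mathbf W$ from $A\mathbf W$ by searching $T$ for a vector with the same image. This *syndrome decoder* fails with probability at most

$$\Pr(\mathbf W\notin T)+|T|\,2^{-k}.\tag{8}$$

The next statement describes the light vectors with the same image as $\mathbf W$ when there are slightly too few checks to single out $\mathbf W$ by its weight.

**Proposition 7.** *Let $n\to\infty$, and suppose that $|\mathbf W|/n\to p$ in probability. Let $a\le a'$ be integers with $a/n\to p$, $a'/n\to p$ and $\Pr(|\mathbf W|\le a')\to0$. Put*

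$$k=\Big\lfloor\log_2\Big(\tbinom na\big/n\Big)\Big\rfloor .$$

*Then there are $\delta_n\to0$ such that, with probability $1-o(1)$, both of the following hold.*

1. *Some $\mathbf l$ of weight $a$ satisfies $A\mathbf l=A\mathbf W$.*
2. *Every $\mathbf l$ of weight at most $a'$ with $A\mathbf l=A\mathbf W$ satisfies $d(\mathbf l,\mathbf W)\ge(2pq-\delta_n)n$.*

*Proof.* Fix $\delta>0$. Condition on $\mathbf W=\mathbf w$ with $|\mathbf w|>a'$ and $|\mathbf w|\ge(p-\delta/2)n$. Such values have total probability $1-o(1)$. By pairwise independence and Chebyshev's inequality, statement 1 fails with probability at most $2^k/\binom na\le1/n$.

Let $T$ consist of the vectors $\mathbf l$ with $|\mathbf l|\le a'$ and $d(\mathbf l,\mathbf w)<(2pq-\delta)n$. Let $\mathbf V$ have independent bits of mean $p$. Each $\mathbf l\in T$ satisfies

$$\Pr(\mathbf V=\mathbf l)\ge p^{a'}q^{n-a'}=e^{-n\phi(p)-o(n)}.$$

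On the other hand, $\mathbb E\,d(\mathbf V,\mathbf w)=pn+(1-2p)|\mathbf w|\ge(2pq-\delta/2)n$. Hoeffding's inequality gives $\Pr(\mathbf V\in T)\le e^{-\delta^2n/2}$.

Since $2^k=e^{n\phi(p)+o(n)}$, we obtain $|T|2^{-k}\le e^{-\delta^2n/2+o(n)}$. The union bound proves statement 2 with $\delta$ in place of $\delta_n$. Finally, let $\delta$ tend to zero sufficiently slowly. □

In both examples we must fix a single matrix. By Markov's inequality, at least two thirds of all matrices have decoding error at most three times the average in (8). Also by Markov's inequality, a fraction $1-o(1)$ of the matrices satisfy statements 1 and 2 with probability $1-o(1)$ over $\mathbf W$. We always choose a matrix with both properties.

### 4.2 A Code at the Critical Constant

The first code combines a decodable set of large clusters with a dense set of isolated words. The isolated words have negligible total probability. They are nevertheless dense enough for one of them to come closer to the instance than the true cluster.

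**Proposition 8.** *There is a sequence of codes, one for each large $m$, with $\beta(p)\le(1+o(1))b_m^*$ and $\gamma(p)\to2pq$.*

*Proof.* Split the labels into a tail of length $j=\lfloor m/\ln m\rfloor$ and a head of length $n=m-j$. Let $\mathbf W$ be the noise on the head. Put

$$a=\big\lfloor pn-\sqrt n(\ln m)^{1/4}\big\rfloor,\qquad v=\big(1+(\ln m)^{-1/2}\big)\sqrt{pq\,n\ln m},\qquad b=\lceil pn+v\rceil .$$

Let $T$ be the set of vectors in $\{0,1\}^n$ of weight at most $b$. Take $k$ as in Proposition 7, and put $k_1=\lceil\log_2(n|T|)\rceil>k$. The bounds $|T|\le e^{n\phi(b/n)}$ and $\binom na\ge e^{n\phi(a/n)}/(n+1)$ imply

$$(k_1-k)\ln2\le\phi'(a/n)(b-a)+O(\ln m)=(1+o(1))\,\kappa\sqrt{pq\,m\ln m}.$$

Let $r$ be the least positive integer with $\binom jr\ge m\,2^{k_1-k}$. For $r_0$ of order $\sqrt{m/\ln m}$, we have $\ln\binom j{r_0}\ge r_0\ln(j/r_0)=(\frac12+o(1))\,r_0\ln m$. Hence

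$$r\le(2+o(1))\,\kappa\sqrt{pq\,m/\ln m}=(1+o(1))\,m\,b_m^* .\tag{9}$$

Let $A_1$ be a random $k_1\times n$ matrix, and let $A$ consist of its first $k$ rows. Put $C_1=\ker A_1$ and $C_2=\ker A$, so that $C_1\subseteq C_2$. Let $S$ be the set of tails of weight $r$. Our code is the disjoint union

$$C=(C_1\times S)\ \cup\ (C_2\times\{\mathbf 0\}).$$

Since $|C_2|\le2^{k_1-k}|C_1|$, the second part has probability at most $1/m$.

By Bernstein's inequality,

$$\Pr(\mathbf W\notin T)\le\exp\Big(-\frac{v^2}{2pqn+2v/3}\Big)\le m^{-1/2}e^{-\sqrt{\ln m}+o(1)}=o(b_m^*).$$

Thus (8), applied to $A_1$, is $o(b_m^*)$. Since $r=o(\sqrt n)$, Proposition 7 applies to $A$ with $a'=a+r$. Fix $A_1$ as described in Section 4.1.

*The Bayes Hamming risk.* Consider the classifier that applies the syndrome decoder for $A_1$ to the head of $\mathbf X$, removes the estimated noise, and predicts $\mathbf 0$ on the tail. If $\mathbf Y\in C_1\times S$ and decoding succeeds, it makes exactly $r$ mistakes. By (9),

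$$\beta(p)\le\frac rm+\frac1m+o(b_m^*)\le(1+o(1))\,b_m^* .$$

*The joint mode.* Suppose that both statements of Proposition 7 hold. The head of $\mathbf Y$ always lies in $C_2$. Statement 1 therefore provides a word of $C_2\times\{\mathbf 0\}$ at distance $a+|\mathbf X_{\rm tail}|$ from $\mathbf X$.

Let $\hat{\mathbf Y}$ be any nearest codeword, and put $\mathbf l=\mathbf X_{\rm head}\oplus\hat{\mathbf Y}_{\rm head}$. The tail of $\hat{\mathbf Y}$ has weight at most $r$, so

$$|\mathbf l|+|\mathbf X_{\rm tail}|-r\le d(\mathbf X,\hat{\mathbf Y})\le a+|\mathbf X_{\rm tail}| .$$

Hence $|\mathbf l|\le a'$. Also $A\mathbf l=A\mathbf W$, and statement 2 gives

$$d(\mathbf Y,\hat{\mathbf Y})\ge d(\mathbf l,\mathbf W)\ge(2pq-\delta_n)n .$$

Since $n/m\to1$, we get $\liminf\gamma(p)\ge2pq$. Proposition 5 supplies the matching upper bound. □

### 4.3 A Linear Code

In the second code, a small number of pairs of labels enter the parity checks only through their sums. Such a sum is flipped with probability $2pq$, but a nearest-codeword rule charges for this flip as if its probability were $p$. The joint mode thus acts as a mismatched decoder in the sense of [14].

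**Proposition 9.** *Put $K_p=7\kappa/D(2pq\,\|\,p)$. There is a sequence of linear codes, one for each large $m$, with*

$$\beta(p)\le K_p\sqrt{\ln m/m}\qquad\text{and}\qquad\gamma(p)\to2pq .$$

*Their rate is at least $1-\phi(p)/\ln2-o(1)$, where $1-\phi(p)/\ln2$ is the capacity of the channel.*

*Proof.* Put $\theta=2pq\in(p,1/2)$ and $R=\sqrt{m\ln m}$. Let $j=\lceil3\kappa R/D(\theta\|p)\rceil$ and $n=m-j$. Define a linear map $M:\{0,1\}^n\times\{0,1\}^j\to\{0,1\}^n$ by

$$M(\mathbf u,\mathbf v)=\mathbf u\oplus(\mathbf v,\mathbf 0).$$

This map does not increase the weight. The vector $\mathbf W=M\mathbf Z$ has independent bits, of which $j$ have mean $\theta$ and the others have mean $p$. Put

$$a=a'=\lfloor pn+j(\theta-p)-R\rfloor .$$

Hoeffding's inequality gives $\Pr(|\mathbf W|\le a)\le m^{-2}$, so Proposition 7 applies. With $k$ and $A$ as in that proposition, our code is

$$C=\{\mathbf y:AM\mathbf y=\mathbf 0\}.$$

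Its dimension is at least $m-k$, which proves the claim about the rate.

*The Bayes Hamming risk.* Let $T$ consist of all $\mathbf w$ with $-\ln\Pr(\mathbf W=\mathbf w)\le H(\mathbf W)+\kappa R$. Evaluated at $\mathbf W$, the left side is a sum of $n$ independent terms, each ranging over an interval of length at most $\kappa$. Hoeffding's inequality gives $\Pr(\mathbf W\notin T)\le m^{-2}$. Moreover,

$$\ln|T|\le H(\mathbf W)+\kappa R=n\phi(p)+j\big(\phi(\theta)-\phi(p)\big)+\kappa R .$$

Since $a-pn=O(R)$, Taylor's formula yields

$$k\ln2\ge n\phi(a/n)-O(\ln m)=n\phi(p)+\kappa\big(j(\theta-p)-R\big)-O(\ln m).$$

Using $\kappa(\theta-p)+\phi(p)-\phi(\theta)=D(\theta\|p)$, we obtain

$$k\ln2-\ln|T|\ge jD(\theta\|p)-2\kappa R-O(\ln m)\ge\kappa R-O(\ln m).$$

Thus (8) is $O(m^{-2})$. Fix $A$ as described in Section 4.1.

We have $AM\mathbf X=A\mathbf W$, so the syndrome decoder recovers $M\mathbf Y=M\mathbf X\oplus\mathbf W$ except with probability $O(m^{-2})$. The prediction $(M\mathbf Y,\mathbf 0)$ differs from $\mathbf Y$ in at most $2j$ positions. For large $m$, therefore,

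$$\beta(p)\le\frac{2j}m+O(m^{-2})\le K_p\sqrt{\ln m/m}.$$

*The joint mode.* Suppose that both statements of Proposition 7 hold. With $\mathbf l$ from statement 1, the vector $\mathbf X\oplus(\mathbf l,\mathbf 0)$ is a codeword at distance $a$ from $\mathbf X$.

For any nearest codeword $\hat{\mathbf Y}$, the vector $\hat{\mathbf l}=M(\mathbf X\oplus\hat{\mathbf Y})$ therefore has weight at most $a$. It also satisfies $A\hat{\mathbf l}=A\mathbf W$. By statement 2,

$$d(\mathbf Y,\hat{\mathbf Y})\ge|M(\mathbf Y\oplus\hat{\mathbf Y})|=d(\hat{\mathbf l},\mathbf W)\ge(2pq-\delta_n)n .$$

As before, Proposition 5 completes the proof. □

### 4.4 Summary and Implications of the Results

Let $\Gamma_m(b)$ be the supremum of $\gamma(p)$ over all distributions of $m$ labels with $\beta(p)\le b$ and all tie-breaking rules. Let $\Gamma_m^{\rm lin}(b)$ be the same supremum over linear codes.

**Theorem 1.** *Fix $p\in(0,1/2)$, and let $b_m\ge0$ tend to zero.*

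1. *Suppose that $b_m/b_m^*\to c\in[0,\infty]$, and put $\bar c=\min\{c,1\}$. Then*
$$2pq\,\bar c^{\,2}\le\liminf\Gamma_m(b_m)\le\limsup\Gamma_m(b_m)\le g(\bar c).$$
*In particular, $\Gamma_m(b_m)\to0$ if and only if $c=0$, and $\Gamma_m(b_m)\to2pq$ if and only if $c\ge1$.*
2. *We have $\Gamma_m^{\rm lin}(b_m)\to0$ if and only if $b_m=o(\sqrt{\ln m/m})$. If $b_m\ge K_p\sqrt{\ln m/m}$ for all large $m$, then $\Gamma_m^{\rm lin}(b_m)\to2pq$.*

*Proof.* The upper bounds are Propositions 5 and 6, and the last assertion uses Proposition 9.

For the remaining lower bounds, fix $0<c'<1$. Take one of the two examples with $m'=\lfloor c'^2m\rfloor$ labels and append $m-m'$ labels that are always zero. This preserves linearity and multiplies both risks by $m'/m$. Hence $\gamma(p)\to2pq\,c'^2$.

For the first example, $\beta(p)\le(c'+o(1))b_m^*$. This is eventually at most $b_m$ if $c'<\bar c$. Letting $c'\to\bar c$ proves part 1.

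For the second example, $\beta(p)\le(c'K_p+o(1))\sqrt{\ln m/m}$. If $b_m$ is not $o(\sqrt{\ln m/m})$, then for sufficiently small $c'$ this is at most $b_m$ along a subsequence. So $\Gamma_m^{\rm lin}(b_m)$ does not tend to zero. □

For vanishing Bayes Hamming risk, the comparison with the unrestricted setting of [1] is as follows. The middle column gives the order below which the Hamming risk of the mode is forced to vanish.

| Setting | Critical order of $\beta$ | Worst limiting $\gamma$ |
|---|---|---|
| Arbitrary conditional distributions [1] | $1/m$ | $1$ |
| Bit-flip features, arbitrary label distribution | $1/\sqrt{m\ln m}$ | $2p(1-p)$ |
| Bit-flip features, linear code | $\sqrt{\ln m/m}$ | $2p(1-p)$ |

These results have several implications.

- Informative features limit the conflict between the two losses, but they do not remove it. At $p=0.1$, the marginal modes can be almost perfect while the joint mode gets 18% of the labels wrong. Copying the features would get only 10% wrong.
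- The ceiling $2pq$ is the error rate obtained by corrupting the instance a second time at rate $p$. When $\beta\to0$, the joint mode is asymptotically never worse than this, whatever the label dependence.
- The failure is confined to the edge of the learnable range. By Corollary 1 and $\beta\le\gamma$, the supremum of the noise levels at which the Hamming risk vanishes is the same for both classifiers. A comparison of decoding thresholds alone therefore cannot detect the gap.

## 5 Conclusions

We have determined how far the bounds of [1] on the Hamming risk of the joint mode can be improved for independent bit-flip features of fixed rate, in the limit of many labels and vanishing Bayes Hamming risk. The worst limiting regret is $2p(1-p)$. It first becomes attainable at Bayes risk $(1+o(1))b_m^*$, and the regret is forced to vanish exactly below the order of $b_m^*$. Linear codes reach the same regret, but their critical order is larger by a factor $\ln m$.

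Several questions remain open. For $0<c<1$, the two bounds in Theorem 1 do not match, and we have not determined the critical constant for linear codes. Our ceiling does not cover Bayes risks bounded away from zero. Finally, it would be interesting to extend the analysis to other feature channels, beginning with Gaussian noise.
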